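# ON THE CONVERGENCE OF BIADMM AND OTHER UNAVERAGED NONEXPANSIVE ITERATIONS UNDER RANDOM UPDATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The bi-alternating direction method of multipliers (BiADMM) iterates a nonexpansive operator without averaging, and its iterates can oscillate. We determine exactly when random updates, such as those caused by packet loss, remove the oscillation. Let $T$ be any nonexpansive operator on $\mathbb R^d$ with a fixed point. Assume that the sets of updated coordinates are i.i.d., and that either the full set or every singleton has positive probability. We prove that the unaveraged iteration converges almost surely from every starting point if and only if $T$ has no *twisted loop*. This is a cycle of subspaces along which $T$ passes a signal isometrically, without splitting it, and returns it changed. For piecewise affine $T$ without such a loop, convergence is almost surely linear, although the mean squared error need not decay. For BiADMM over graphs with entrywise updates, we characterize the constraint matrices of full column rank for which every convex problem with a saddle point is solved. The lasso and basis pursuit serve as examples.

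***Index Terms*—** Distributed optimization, BiADMM, primal-dual method of multipliers, nonexpansive operators, packet loss

## 1. INTRODUCTION

Consider a separable optimization problem over a simple graph with edge set $\mathcal E$,

$$\min_{\{x_i\}}\ \sum_i f_i(x_i)\quad\text{subject to}\quad A_{ij}x_i+A_{ji}x_j=c_{ij},\quad \{i,j\}\in\mathcal E, \tag{1}$$

where every $f_i$ is closed, proper and convex. A single edge gives the problem of minimizing $f(x)+g(z)$ subject to $Ax+Bz=c$, the usual setting of the alternating direction method of multipliers (ADMM) [1].

For a single edge, Zhang, Heusdens and Kleijn [2] proved that a gap function of the time-averaged BiADMM iterates decays as $\mathcal O(K^{-1})$ in $K$ iterations. The method was later extended to graphs and renamed the primal-dual method of multipliers (PDMM) [3]. It is an instance of Peaceman–Rachford splitting [4, 5], so it repeatedly applies an operator $T$ that is nonexpansive but need not be contractive. The iterates themselves may therefore fail to converge.

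In a network, nodes sleep and packets are lost, so only a random subset of the variables is refreshed in each iteration. Two types of guarantee are known in this setting. The first replaces $T$ by $(1-\theta)I+\theta T$ with $0<\theta<1$, as ADMM does. This gives almost sure convergence for general convex functions [6, 7, 8]. The second keeps $\theta=1$ but requires strong or uniform convexity [9, 10]. For linear iterations, a mean-square analysis has also shown that random updates can converge when synchronous updates do not [11]. To our knowledge, no characterization is available for general nonexpansive operators at $\theta=1$.

In this work, we give such a characterization in finite dimensions, under Assumption 2 on the update law. There is only one obstruction to almost sure convergence, and it is local and linear (Theorem 1). In its absence, piecewise affine operators converge linearly (Theorem 2). We then translate the obstruction into conditions on the matrices $A_{ij}$ (Theorem 3). The results include cases where the expected weighted squared error is exactly constant, so the usual descent arguments cannot establish them.

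## 2. BIADMM WITH RANDOM UPDATES

In this section, we write BiADMM as a fixed-point iteration, following [5]. We then introduce the random updates and the obstruction.

### 2.1. Constructing the fixed-point operator

Let $A_i$ and $c_i$ stack the $A_{ij}$ and $c_{ij}$ over the neighbors $j$ of node $i$. Whenever we discuss (1), we assume the following.

**Assumption 1.** *Each $A_i$ has full column rank, and the Lagrangian of (1) has a saddle point.*

Node $i$ stores a vector $s_i=(s_{i|j})_j$, where $s_{i|j}$ is the last message received from node $j$. For a parameter $\rho>0$, it computes

$$\begin{aligned}
x_i&=\arg\min_x\ f_i(x)+\tfrac{\rho}{2}\|A_ix-c_i/2-s_i\|^2,\\
u_i&=A_ix_i-c_i/2,\qquad \lambda_i=\rho(s_i-u_i),\qquad C_i(s_i)=s_i-2u_i .
\end{aligned}\tag{2}$$

The map $s_i\mapsto u_i$ is a proximal map. Hence it is a gradient, and $C_i$ is nonexpansive. Let $C$ apply $C_i$ at every node, and let $\Pi$ exchange $s_{i|j}$ and $s_{j|i}$ on every edge. BiADMM over the graph iterates

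$$T=\Pi\circ C. \tag{3}$$

We always have $A_i^T\lambda_i\in\partial f_i(x_i)$, and $Ts=s$ holds exactly when $\Pi\lambda=\lambda$ and $\Pi u=-u$. Fixed points thus correspond to saddle points. Moreover, $s$ converges if and only if $(x,\lambda)$ does.

For a single edge, the alternating scheme of [2] iterates

$$T=C_2\circ C_1, \tag{4}$$

and (3) runs two interleaved copies of it.

### 2.2. Random updates

Now let $T:\mathbb R^d\to\mathbb R^d$ be any operator that is nonexpansive in the Euclidean norm and has a fixed point. For $S\subseteq\{1,\dots,d\}$, let $E_S$ be the orthogonal projector onto the coordinates in $S$. We study

$$s^{k+1}=T_{S_k}(s^k),\qquad T_S(s)=s+E_S(Ts-s). \tag{5}$$

Coordinates in $S_k$ take a full step, and the others keep their values.

**Assumption 2.** *The sets $S_k$ are i.i.d. The family $\mathcal S$ of sets having positive probability contains either (A) the full set $\{1,\dots,d\}$, or (B) every singleton.*

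Case (A) only asks that an iteration without any failure be possible. Failures within an iteration may be correlated arbitrarily. Case (B) includes updating one random coordinate at a time.

Two coordinates belong to the same *block* if no set in $\mathcal S$ contains exactly one of them. For (3), the blocks are the messages when packets are lost independently. When nodes sleep independently and no packets are lost, a block consists of all messages sent by one node.

Put $D=(\mathbb E E_S)^{-1}$ and $\|s\|_D^2=s^TDs$. The matrix $D$ is diagonal and $D\succeq I$. For every fixed point $s^*$ we have the standard relation [6, 7]

$$\mathbb E\|T_Ss-s^*\|_D^2-\|s-s^*\|_D^2=\|Ts-s^*\|^2-\|s-s^*\|^2\le 0. \tag{6}$$

Averaging would contribute a negative multiple of $\|Ts-s\|^2$ to (6). Without averaging, both sides can vanish identically.

### 2.3. Twisted loops

**Definition 1.** *A loop of $T$ consists of a fixed point $s^*$, mutually orthogonal nonzero subspaces $W_1,\dots,W_\ell$ with $\ell\ge1$, and an orthogonal map $U$ of $W=\bigoplus_tW_t$, such that*

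1. *each $W_t$ is supported on a single block;*
2. *$UW_t=W_{t+1}$, with indices modulo $\ell$;*
3. *$T(s^*+w)=s^*+Uw$ for all sufficiently small $w\in W$.*

*The loop is twisted if $U^\ell\neq I$.*

A loop may visit a block several times. When the blocks are single coordinates, a twisted loop is a signed cyclic permutation of some coordinates whose signs have product $-1$. This resembles the negative circuits needed for sustained oscillation in discrete asynchronous networks [12].

## 3. CONVERGENCE ANALYSIS

### 3.1. Almost sure convergence

Our main result is the following.

**Theorem 1.** *Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive with a fixed point, and let Assumption 2 hold.*

*(a) If $T$ has no twisted loop, then from every starting point, (5) converges almost surely to a fixed point.*

*(b) If $T$ has a twisted loop, then from some starting point, $\|Ts^k-s^k\|$ is a positive constant for every realization of the updates.*

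In particular, the update law matters only through its blocks.

Call a set *invariant* if every $T_S$, $S\in\mathcal S$, maps it into itself. Call a nonempty compact invariant set *minimal* if it contains no smaller such set. The proof requires two lemmas. The first shows that $T$ is an affine isometry on a minimal set. It is a random counterpart of a classical property of nonexpansive maps [13].

**Lemma 1.** *Let $\Omega$ be a minimal set with more than one point. Then (5) has a stationary law $\pi$ with support $\Omega$, whose mean is a fixed point. Take this mean as the origin and put $W_0=\operatorname{span}\Omega$. Then $\|s\|_D$ is constant on $\Omega$. Moreover, on $\operatorname{conv}\Omega$, which is a neighborhood of $0$ in $W_0$, the operator $T$ agrees with an orthogonal map $U$ of $W_0$ that has no eigenvalue $1$.*

*Proof.* For a fixed point $s^*$, relation (6) shows that the minimizers of $\|s-s^*\|_D$ over $\Omega$ form an invariant set. By minimality,

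$$\|s-s^*\|_D\ \text{ is constant on }\Omega\text{ for every fixed point }s^*. \tag{7}$$

The maps $T_S$ are continuous and $\Omega$ is compact, so a stationary law $\pi$ exists by the Krylov–Bogolyubov theorem. Its support is invariant and therefore equals $\Omega$.

Let $s,s'$ be independent with law $\pi$. Every coordinate $a$ is updated with positive probability, so stationarity implies that $s_a$ and $(Ts)_a$ have the same law. Hence

$$\mathbb E\,Ts=\mathbb E s,\qquad \mathbb E\|Ts-Ts'\|^2=\mathbb E\|s-s'\|^2 .$$

Since $T$ is nonexpansive, it preserves all distances in $\Omega$. It thus agrees on $\Omega$ with an affine isometry.

This agreement extends to the convex hull. Let $y=\sum_j\theta_jy_j$ be a convex combination of points of $\Omega$. The weighted points $y_j$ and $Ty_j$ have the same variance $v$, so

$$\Big\|Ty-\sum_j\theta_jTy_j\Big\|^2+v=\sum_j\theta_j\|Ty-Ty_j\|^2\le\sum_j\theta_j\|y-y_j\|^2=v .$$

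Consequently $T(\mathbb Es)=\mathbb E\,Ts=\mathbb Es$. The mean lies in the relative interior of $\operatorname{conv}\Omega$, and we move it to the origin. Then $T$ agrees on $\operatorname{conv}\Omega$ with a linear isometry $U:W_0\to\mathbb R^d$. Under either case of Assumption 2, $Ts-s$ is a sum of increments $T_Ss-s$ with $S\in\mathcal S$. Hence $UW_0=W_0$.

Finally, suppose that $Uh=h$ with $h\in W_0$. Both $0$ and a small multiple of $h$ are fixed points of $T$. By (7), $h^TDs$ is constant on $\Omega$. Its mean is zero, so it vanishes on $W_0$. Taking $s=h$ gives $h=0$. □

The second lemma is the central step. It shows that constant energy prevents $U$ from splitting a signal between blocks. A similar constancy condition describes the dark subspaces of quantum trajectories [14], and Step 2 below uses the Perron–Frobenius argument for positive maps [15].

**Lemma 2.** *If a minimal set has more than one point, then $T$ has a twisted loop.*

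*Proof.* We use the notation of Lemma 1. It suffices to find a loop inside $W_0$. Indeed, if $U^\ell=I$ on that loop, then for $0\ne w\in W_1$ the vector $w+Uw+\dots+U^{\ell-1}w$ is nonzero and fixed by $U$, which is impossible.

*Case (A).* The map $L=U-I$ is invertible on $W_0$. Invariance of $\Omega$ gives $E_SW_0=E_SLW_0\subseteq W_0$ for $S\in\mathcal S$. Choose a nonzero subspace $W\subseteq W_0$ of least dimension that is invariant under $U$ and all these $E_S$. It is also invariant under $D$.

On $W_0$, the orthogonal projector onto $W$ commutes with $U$ and the $E_S$. The projection $\Omega'$ of $\Omega$ is therefore a minimal set for the linear maps $G_S=I+E_SL$. It spans $W$ and is the support of a stationary law. The argument for (7), applied to $U$, shows that $\|s\|_D$ is constant on $\Omega'$.

From now on, all operators are restricted to $W$. Define two linear spaces of symmetric operators,

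$$\mathcal Q=\{Q=Q^T:\ s^TQs=0\ \text{ for all }s\in\Omega'\},\qquad
\mathcal R=\operatorname{span}\{rr^T:\ r\in L\Omega'\}.$$

The full set belongs to $\mathcal S$, so $U\Omega'\subseteq\Omega'$. This gives $U^T\mathcal QU\subseteq\mathcal Q$ and $U\mathcal RU^T\subseteq\mathcal R$. By dimension, both inclusions are equalities. Thus both spaces are invariant under conjugation by all integer powers of $U$. Write $H_S=E_SD$, so that $\mathbb EH_S=I$.

*Step 1: elements of $\mathcal Q$.* For $s\in\Omega'$ and $S\in\mathcal S$,

$$0=\|G_Ss\|_D^2-\|s\|_D^2=s^T(U^TH_SU-H_S)s .$$

Conjugating by $U$ gives $UH_SU^T-H_S\in\mathcal Q$.

*Step 2: the same elements lie in $\mathcal R$.* The residual $r=Ls$ is updated by $N_S=I+LE_S=(I-E_S)+UE_S$. Direct multiplication gives

$$N_SDN_S^T=D+UH_SU^T-H_S. \tag{8}$$

Hence $D$ solves the equation $R=\mathbb E\,N_SRN_S^T$. So does the stationary second moment $R_0=\mathbb E\,rr^T$, which is positive definite and belongs to $\mathcal R$.

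Choose $\kappa>0$ such that $R_0-\kappa D$ is positive semidefinite and singular. This operator solves the same equation, so its range $Y$ is invariant under every $N_S$. The full set gives $UY=Y$, and hence $LY=Y$. Then $LE_SY\subseteq Y$ implies $E_SY\subseteq Y$. Since $Y\ne W$, the choice of $W$ forces $Y=\{0\}$. Therefore $D=R_0/\kappa\in\mathcal R$.

As $N_S\mathcal RN_S^T\subseteq\mathcal R$, equation (8) gives $UH_SU^T-H_S\in\mathcal R$. Conjugating and telescoping, we obtain

$$U^tH_SU^{-t}-H_S\in\mathcal Q\cap\mathcal R\qquad(t\in\mathbb Z,\ S\in\mathcal S). \tag{9}$$

*Step 3: every $Q\in\mathcal Q\cap\mathcal R$ commutes with every $E_S$.* For $s\in\Omega'$ and $r=Ls$, the point $G_Ss=(L^{-1}+E_S)r$ lies in $\Omega'$. Since $Q\in\mathcal Q$,

$$\operatorname{tr}\big[Q(L^{-1}+E_S)\,rr^T(L^{-1}+E_S)^T\big]=0 .$$

Since $Q\in\mathcal R$, we may replace $rr^T$ by $Q$. Put $Z=L^{-1}+I/2$ and $J=E_S-I/2$. The identity $L^TL=-L-L^T$ shows that $Z$ is skew-symmetric. The mixed terms cancel by cyclicity of the trace, leaving

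$$0=\operatorname{tr}\big[Q(J+Z)Q(J-Z)\big]=\operatorname{tr}(QJQJ)-\operatorname{tr}(QZQZ).$$

The last term does not depend on $S$. For the full set, $J=I/2$, so this term equals $\operatorname{tr}(Q^2)/4$. Using $J^2=I/4$, we find for every $S\in\mathcal S$ that

$$\|QJ-JQ\|_F^2=\tfrac12\operatorname{tr}(Q^2)-2\operatorname{tr}(QJQJ)=0 .$$

*Step 4: the loop.* By (9) and Step 3, $U^tH_SU^{-t}$ commutes with $E_{S'}$ for all $S,S'\in\mathcal S$. So does the orthogonal projector onto its range, which is $U^tE_SU^{-t}$. Hence all projectors $U^tE_SU^{-t}$ commute with one another. Their nonzero joint eigenspaces are mutually orthogonal and are permuted by $U$. Each is supported on one block, because every $E_S$ acts on it as $0$ or $I$. Any cycle of this permutation is a loop.

*Case (B).* Updating only coordinate $a$ preserves $\|s\|_D$, so $|(Ts)_a|=|s_a|$ on $\Omega$. By minimality, $|s_a|$ is a constant $\beta_a$ on $\Omega$. If $\beta_a>0$, then $s_a$ takes both signs, since its mean is zero. Minimality then gives a point $s\in\Omega$ with $(Ts)_a=-s_a$.

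At this point, $s-T_{\{a\}}s=\pm2\beta_ae_a$, where $e_a$ is the $a$th coordinate vector. The image of this vector under $U$ is a difference of two points of $T\Omega$, so its $b$th entry is $0$ or $\pm2\beta_b$. If $\beta_a$ is the smallest positive value among the $\beta_b$, preservation of the norm forces $Ue_a=\pm e_b$ with $\beta_b=\beta_a$. Thus $U$ permutes the corresponding coordinate axes, and any cycle is a loop. □

We can now prove the theorem.

*Proof of Theorem 1.* (a) By (6) and the supermartingale convergence theorem, $\|s^k-s^*\|_D$ converges almost surely for each fixed point $s^*$. Using a countable dense set of fixed points, this holds almost surely for all of them simultaneously. In particular, the cluster points of $(s^k)$ form a nonempty compact set.

Fix $S\in\mathcal S$ and a ball with rational center and radius. By the conditional Borel–Cantelli lemma, almost surely, if the ball is visited infinitely often then $S$ is drawn at infinitely many of these visits. By continuity of $T_S$, the set of cluster points is almost surely invariant.

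By compactness and Zorn's lemma, this set contains a minimal set. By Lemma 2, the minimal set is a single point $s^\infty$, which is then a fixed point. The sequence $\|s^k-s^\infty\|_D$ converges and has a subsequence tending to zero. Hence $s^k\to s^\infty$.

(b) Choose a small $w\in W_1$ with $U^\ell w\ne w$, and put $v=w+Uw+\dots+U^{\ell-1}w$. At the point $s^*+U^tv$, the residual is $U^t(U^\ell w-w)\in W_{t+1}$. It is supported on one block, so an update either does nothing or moves to $s^*+U^{t+1}v$. Starting from $s^*+v$, the residual norm therefore always equals $\|U^\ell w-w\|$. □

### 3.2. Linear convergence

We call $T$ *piecewise affine* if $\mathbb R^d$ is a finite union of polyhedra on each of which $T$ is affine. The operators (3) and (4) have this property when the $f_i$ are piecewise linear-quadratic, because their proximal maps are then piecewise affine [16]. This covers linear and convex quadratic programs.

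**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $T$ is piecewise affine and has no twisted loop. Then there is a deterministic $\gamma\in(0,1)$ such that, from every starting point, $\|s^k-s^\infty\|=\mathcal O(\gamma^k)$ almost surely. The implied constant may be random.*

Let $\Delta(s)$ be the distance from $s$ to the set of fixed points in the norm $\|\cdot\|_D$. We need a uniform version of Theorem 1(a).

**Lemma 3.** *Under the hypotheses of Theorem 2, there is an integer $N$ such that, whenever $\Delta(s)\le1$, some sequence of at most $N$ updates from $\mathcal S$ reduces $\Delta$ to at most $\Delta(s)/2$.*

*Proof.* Suppose otherwise. Then there are points $p_\nu$ with $\delta_\nu=\Delta(p_\nu)\in(0,1]$ for which no sequence of at most $\nu$ updates suffices. Let $p_\nu^*$ be a nearest fixed point, and define

$$T^{(\nu)}(h)=\frac{T(p_\nu^*+\delta_\nu h)-p_\nu^*}{\delta_\nu},\qquad h_\nu=\frac{p_\nu-p_\nu^*}{\delta_\nu}.$$

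These maps are nonexpansive and fix $0$. Along a subsequence, $T^{(\nu)}\to\bar T$ locally uniformly and $h_\nu\to\bar h$.

Choose finitely many affine functions $\varphi_j$ such that $T$ is affine on each *cell*, meaning each set on which all $\varphi_j$ have prescribed signs in $\{-,0,+\}$. Along a further subsequence, every $\varphi_j(p_\nu^*)/\delta_\nu$ converges in $[-\infty,\infty]$.

Let $h$ be any fixed point of $\bar T$, and put $y_\nu=p_\nu^*+\delta_\nu h$. Then $Ty_\nu-y_\nu=o(\delta_\nu)$. Let $\mathcal J$ contain the indices with $\varphi_j(y_\nu)=o(\delta_\nu)$. For the other indices, $\varphi_j(y_\nu)/\delta_\nu$ eventually has a fixed sign and stays away from zero.

A linear system with arbitrarily small residuals is solvable, and the distance to its solution set is at most a constant times the residual. Apply this to the equations $\varphi_j=0$, $j\in\mathcal J$. It shows that $y_\nu$ is within $o(\delta_\nu)$ of a fixed cell $\Gamma$. Now add the fixed-point equation of the affine map that represents $T$ on $\Gamma$, and apply it again. We obtain, for large $\nu$, fixed points $y_\nu^*\in\Gamma$ of $T$ with

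$$\|y_\nu^*-y_\nu\|=o(\delta_\nu). \tag{10}$$

For some $\eta>0$, the ball of radius $\eta\delta_\nu$ around $y_\nu^*$ meets no hyperplane $\varphi_j=0$ with $j\notin\mathcal J$. On this ball, $T(y_\nu^*+w)=y_\nu^*+T'(w)$, where the directional derivative $T'$ is the same at all points of $\Gamma$. Rescaling gives $\bar T(h+w)=h+T'(w)$ for small $w$. Thus, near each of its fixed points, $\bar T$ is a translate of $T$ near a fixed point. In particular, $\bar T$ has no twisted loop.

By Theorem 1, some finite sequence of updates for $\bar T$ takes $\bar h$ to within $D$-distance $1/4$ of a fixed point $h$ of $\bar T$. By (10), for large $\nu$ the same sequence for $T$ takes $p_\nu$ to within $D$-distance $\delta_\nu/2$ of $y_\nu^*$. This is a contradiction. □

*Proof of Theorem 2.* Put $X_k=\Delta(s^k)$. By (6), $X_k^2$ is a supermartingale, and by Jensen's inequality so is $X_k$. Let $p$ be the smallest probability of a set in $\mathcal S$.

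Condition on $s^k$ with $0<X_k\le1$. By Lemma 3, there is $j\le N$ such that $\xi=X_{k+j}/X_k$ is at most $1/2$ with probability at least $p^N$. Since $\mathbb E\xi^2\le1$ and $2\xi=1+\xi^2-(1-\xi)^2$, we get $\mathbb E\xi\le\vartheta:=1-p^N/8$. Consequently,

$$\mathbb E[X_{k+N}\mid s^k]\le\vartheta X_k\quad\text{whenever }X_k\le1 .$$

For fixed $m_0$ and $m>m_0$, the expectation of $X_{mN}$ on the event $\{X_{jN}\le1,\ m_0\le j<m\}$ is thus at most $\vartheta^{m-m_0}$. By Theorem 1, $X_k\to0$ almost surely. Markov's inequality and the Borel–Cantelli lemma now give $X_{mN}=\mathcal O(\vartheta^{m/2})$ almost surely.

Finally, $\|s^{k+1}-s^k\|\le\|Ts^k-s^k\|\le2X_k$. In particular, $X_{k+1}$ is at most a constant times $X_k$. Summing the increments proves the theorem with $\gamma=\vartheta^{1/(2N)}$. □

**Remark 1.** *These results have no mean-square counterpart. Let $T$ rotate the plane by an angle that is not a multiple of $\pi/2$. This is (4) for the indicator functions of two lines. Update the two coordinates independently, each with probability $1/2$. There is no loop, so $s^k\to0$ linearly almost surely. Yet (6) gives $\mathbb E\|s^k\|^2=\|s^0\|^2$ for every $k$.*

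### 3.3. Conditions on the constraint matrices

Fix the graph, matrices $A_i$ of full column rank, $\rho>0$, and an update law satisfying Assumption 2. We call the randomized iteration of (3) *universally convergent* if it converges almost surely to a saddle point, from every starting point, for all closed, proper and convex $f_i$ and all $c_{ij}$ for which a saddle point exists.

Put $\mathcal A=\bigoplus_i\operatorname{range}(A_i)$. Each scalar constraint in (1) corresponds to two coordinates of $s$, which are exchanged by $\Pi$. We write $P_V$ for the orthogonal projector onto a subspace $V$.

**Theorem 3.** *(a) Universal convergence holds if and only if no matrix $\Pi(I-2P_V)$, with $V=\bigoplus_iV_i$ and $V_i\subseteq\operatorname{range}(A_i)$, has a twisted loop.*

*(b) If the blocks are single coordinates, universal convergence holds if and only if both of the following hold:*

- *(i) $\mathcal A$ contains no coordinate vector;*
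- *(ii) there are no coordinate vectors $m_1,\dots,m_\ell$ of distinct scalar constraints, and signs $\sigma_t$ with product $-1$, such that $m_t-\sigma_t\Pi m_{t+1}\in\mathcal A$ for all $t$ modulo $\ell$.*

*(c) Suppose that each block consists of entries sent by a single node. If every nonzero vector in every $\operatorname{range}(A_i)$ is nonzero on at least three edges, universal convergence holds.*

*Proof.* (a) Take $c_{ij}=0$ and let $f_i$ be the indicator function of $\{x:A_ix\in V_i\}$. Then $T=\Pi(I-2P_V)$, so necessity follows from Theorem 1(b).

Conversely, suppose that (3) has a twisted loop for some problem. Let $W^{(i)}$ be the projection of $W$ onto the coordinates stored at node $i$. For small $w\in W^{(i)}$, the change in $u_i$ is a linear function $Pw\in\operatorname{range}(A_i)$. Each $C_i$ is nonexpansive and $C$ preserves distances on the loop, so each $C_i$ does as well. This gives $\langle Pw,w\rangle=\|Pw\|^2$. Since $u_i$ is a gradient, we also have $\langle Pw,w'\rangle=\langle w,Pw'\rangle$ on $W^{(i)}$.

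Polarization yields $\langle Pw,w'-Pw'\rangle=0$. Hence $P=P_{V_i}$ on $W^{(i)}$, where $V_i=PW^{(i)}$. The matrix $\Pi(I-2P_V)$ therefore has the same twisted loop, and sufficiency follows from Theorem 1(a).

(b) Write $R=I-2P_V$, so that $R^2=I$. If $\mathcal A$ contains a coordinate vector $m$, take $V=\operatorname{span}(m)$. Then $\Pi R$ maps $m$ to $-\Pi m$ and $\Pi m$ to $m$, which is a twisted loop.

If (i) holds and (ii) fails, each vector $m_t-\sigma_t\Pi m_{t+1}$ belongs to a single node, and these vectors have disjoint supports. Let $V$ be their span. Then $\Pi Rm_t=\sigma_tm_{t+1}$, which is again a twisted loop.

Conversely, a twisted loop gives distinct coordinate vectors with

$$Rm_t=\sigma_t\Pi m_{t+1},\qquad\prod_t\sigma_t=-1 .$$

Thus $m_t-\sigma_t\Pi m_{t+1}\in\mathcal A$. If the $m_t$ belong to distinct constraints, (ii) fails. Otherwise $m_a=\Pi m_b$ for some $a,b$. From $R^2=I$ we get $Rm_a=\sigma_{b-1}m_{b-1}$, so $\sigma_a=\sigma_{b-1}$ and $m_{a+1}=\Pi m_{b-1}$. By induction, with $\tau=a+b-1$,

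$$\sigma_t=\sigma_{\tau-t},\qquad m_{t+1}=\Pi m_{\tau-t}\qquad\text{for all }t .$$

The signs cancel in pairs except where $t\equiv\tau-t$ modulo $\ell$. Some such $t$ must have $\sigma_t=-1$. Then $Rm_t=-m_t$, so (i) fails.

(c) Consider a loop of $U=\Pi R$ and a vector $w\in W_t$. As $Uw$ is sent by a single node $i$, both $Rw$ and $w$ are stored at $i$. Since $w$ is also sent by a single node, it is supported on one edge. The same holds for $Uw$. Thus $w-Rw\in\operatorname{range}(A_i)$ is supported on at most two edges, and must vanish. Hence $U=\Pi$ on the loop. Since $\Pi$ changes the sender, $\ell=2$, and the loop is not twisted. □

**Remark 2.** *Conditions (i) and (ii) can always be arranged. Write every constraint twice, multiplying the second copy by $2$. Then $\mathcal A$ contains no coordinate vector and no nonzero sum or difference of two of them. With entrywise random updates, this reformulation is universally convergent without averaging.*

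## 4. APPLICATION TO LASSO PROBLEM

We now apply the results to the alternating operator (4). For $M\in\mathbb R^{n\times q}$ of rank $n$, $\alpha>0$ and $\mu\in\{0,1\}$, consider

$$\min_{x,z}\ \frac\mu2\|x\|^2+b^Tx\quad\text{subject to}\quad M^Tx-z=0,\quad\|z\|_\infty\le\alpha. \tag{11}$$

The bound on $z$ is treated as the second node's function. For $\mu=1$, this is the example of [2], and the optimal multiplier $\lambda$ minimizes the lasso objective $\frac12\|M\lambda-b\|^2+\alpha\|\lambda\|_1$. For $\mu=0$, it solves the basis pursuit problem $\min\{\|\lambda\|_1:M\lambda=b\}$.

The map $C_1$ is affine, with linear part

$$F=I-2\rho M^T(\mu I+\rho MM^T)^{-1}M .$$

The map $C_2$ acts on each coordinate as $t\mapsto t-2\operatorname{clip}(t,[-\alpha,\alpha])$.

Without random updates, the iterates can oscillate. Suppose that more than $n$ of the bounds on $z$ are inactive at a solution. Then some nonzero $w\in\ker M$ is supported on those coordinates. For small $w$ we have $T(s^*\pm w)=s^*\mp w$, so the first node's multiplier alternates between $\lambda^*+\rho w$ and $\lambda^*-\rho w$.

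**Corollary 1.** *Suppose that $M$ has no zero column and retains rank $n$ after deleting any two columns. Let Assumption 2 hold with single coordinates as blocks. Then, for every $\rho>0$ and every starting point, the randomized iteration of (4) converges almost surely and linearly to a saddle point of (11).*

*Proof.* Problem (11) has a convex quadratic objective and a nonempty bounded polyhedral feasible set, so a saddle point exists. The operator $T$ is piecewise affine.

A loop would give $T(s^*+\varepsilon e_a)=s^*\pm\varepsilon e_{a'}$ for small $\varepsilon$. Since $C_2$ is nonexpansive in each coordinate and $\|Fe_a\|\le1$, this forces $Fe_a=\pm e_{a'}$. The vector $e_a-Fe_a\in\operatorname{range}(M^T)$ then has at most two nonzero entries. By the rank condition it is zero, which implies $Me_a=0$. This is excluded, so Theorem 2 applies. □

The conditions on $M$ hold with probability one for i.i.d. Gaussian entries whenever $q\ge n+2$.

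## 5. CONCLUSION

We have shown that, under Assumption 2, twisted loops are the only obstruction to almost sure convergence of an unaveraged nonexpansive iteration on $\mathbb R^d$ with a fixed point. In their absence, piecewise affine operators converge linearly. For BiADMM, this gives convergence of the iterates for general convex functions under explicit conditions on the constraints.

Two questions remain open. Assumption 2 does not cover activating exactly one multi-coordinate block at a time. Also, the factor $\gamma$ comes from a compactness argument, so our results do not compare the speed of random updates with that of averaging.
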